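# On Chaotic Turn-Taking in the Iterated Prisoner's Dilemma with Slowly Learned Paid Incentives

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sun et al. proved that two identically initialized learners who pay each other incentives reach mutual cooperation exactly when their policy learning rate meets a threshold. They left open whether partial cooperation is stable below it, and what happens without symmetry. We show that no general convergence theorem is possible there. Our results hold for every Prisoner's Dilemma with $T+S>R+P$, once the incentive learning rate is small enough in terms of the other parameters. 1. If the normalized policy rate $c$ is below $1/2$, a run converges only if the agents become exactly identical. Otherwise they take turns cooperating forever. 2. In this range, the order of the turns has a sharp threshold $c^*\in(0.147,0.179)$. Above it, turns eventually alternate. Below it, they can encode any binary sequence, and the topological entropy is positive. 3. The entropy is also positive on an interval of policy rates ending exactly at the cooperation threshold.**

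***Index Terms*—Prisoner's Dilemma, Paid Incentives, Gradient Learning, Chaos**

## I. Introduction

A designer who lets autonomous agents pay one another needs to know where their learning will lead. Full cooperation is the best outcome, but steady partial cooperation or a regular cycle may be acceptable. When learning is erratic, the usual remedy is to lower the learning rates.

Sun, Pieroth, Schmid, Wirsing and Belzner [1] study a model in which these expectations can be tested. Two agents play the iterated Prisoner's Dilemma (IPD) with payoffs $T>R>P>S$ and discount factor $\gamma$. Each learns a probability of cooperation at rate $\alpha$, and learns at rate $\beta$ how much to pay its opponent. For identical initial states, cooperation converges to 1 if and only if $\frac{\alpha}{1-\gamma}(R-S)\ge1$. Below this threshold, one of their simulations levels off at an intermediate value. They ask when this happens, what fluctuations occur otherwise, and what changes without symmetry.

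We construct examples that limit any such extension. We assume that $T+S>R+P$, which covers that simulation and the classical payoffs $(5,3,1,0)$. We also assume that $\beta$ is sufficiently small given the other parameters. With $c=\frac{\alpha}{1-\gamma}(T-P)$, our contributions are:

- For $c<1/2$, every symmetric run converges to partial cooperation. Every run that never becomes exactly symmetric has infinitely many *turns*, in which one agent cooperates markedly more than the other.
- For $c$ below an explicit constant $c^*$, every concatenation of the words $121$ and $212$ occurs as the order of turns. Topological chaos therefore occurs with both learning rates arbitrarily small.
- The constant is sharp: for $c^*<c<1/2$, the turns of every non-convergent run eventually alternate.
- Topological chaos also occurs for every $\alpha$ slightly below the threshold of [1].

Section II discusses earlier work. Section III gives the model and the proofs. Section IV evaluates the thresholds in an example, and Section V concludes.

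## II. Related Work

Yang et al. [2] introduced learned incentives and proved convergence to cooperation in one IPD. Sun et al. [1] made the giver pay and allowed general payoffs. Their theorem is the closest earlier result, and we know of no later analysis of their dynamics below the threshold. Kolumbus, Halpern and Tardos [3] also study payments between learners, but with payment policies chosen in equilibrium.

Without payments, slow learning in $2\times2$ games is simple. Singh, Kearns and Mansour [4] show that infinitesimal gradient ascent approaches a point or an ellipse. Czechowski and Piliouras [5] rule out chaotic limit sets for continuous-time regularized learning in a class containing these games. The chaotic examples in two-action congestion games rely on large steps [6], [7], [8], while two-player examples in continuous time use more actions [9], [10]. Here, one payment variable per agent suffices, in a dominance-solvable $2\times2$ game and at arbitrarily small steps.

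Several ideas below come from elsewhere. Our rescaled system resembles Matsuoka's mutually inhibiting neurons with adaptation [11]. Its sensitivity comes from canards, which are trajectories that follow an unstable slow branch. They are a known source of horseshoes [12], [13]. Lemma 6 uses the method of stretching along paths [14], [15], and Lemma 2 uses the standard quadratic invariant of alternating gradient steps [16].

## III. Turn-Taking with Paid Incentives

### A. The model

Let $T>R>P>S$ and $2R>T+S$. Put
$$a=\frac{\alpha}{1-\gamma},\qquad b=\frac{\beta}{1-\gamma},\qquad Q=T+S-R-P .$$
Agent $i$ cooperates with probability $\theta^i$. It pays its opponent $j$ the amount $\eta^i_C$ for cooperating and $\eta^i_D$ for defecting. Let $\Gamma$ denote projection onto an interval.

**Definition 1.** A *run* is an orbit of the update
$$
\begin{aligned}
\theta^i_{t+1}&=\Gamma_{[0,1]}\big(\theta^i_t+a[\eta^j_{C,t}-\eta^j_{D,t}-(P-S)-Q\theta^j_t]\big),\\
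\eta^i_{C,t+1}&=\Gamma_{[0,T-S]}\big(\eta^i_{C,t}+b\,r^i_t\big),\\
\eta^i_{D,t+1}&=\Gamma_{[0,T-S]}\big(\eta^i_{D,t}-b\,(r^i_t+1)\big),
\end{aligned}
$$
where $r^i_t=a(T-P-Q\theta^i_{t+1})-\theta^j_{t+1}$. A state is *symmetric* if the two agents' variables agree.

These are the explicit formulas (8)–(17) of [1], which we take as the definition of the learners. Symmetric states remain symmetric. Since $r^i_t+1\ge a(R-S)>0$, the incentives for defection vanish after finitely many steps [1, Lemma 1]. We set them to zero from now on.

**Assumption 1.** $Q>0$ and $a(R-S)<1$.

We make this assumption throughout. Put $p=aQ$ and $h=\sqrt{ab}$. Since $Q<R-P<R-S$, we have $0<p<1$. We use two changes of variables:

| | $c$ | $x$ | $v$ |
|---|---|---|---|
| Scaling I | $a(T-P)$ | $\theta^1/c$ | $a(\eta^2_C-P+S)/(ch)$ |
| Scaling II | $1-a(R-S)$ | $(1-\theta^1)/c$ | $a(T-R-\eta^2_C)/(ch)$ |

Define $(y,u)$ in the same way with the agents exchanged. We call $v$ the *drive* of agent 1 and $u$ the drive of agent 2. With $M=1/c$, both scalings give
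$$
\begin{aligned}
x_{t+1}&=\Gamma_{[0,M]}(x_t+hv_t-py_t), & v_{t+1}&=\Gamma_{J/h}\big(v_t+h(1-x_{t+1}-py_{t+1})\big),\\
y_{t+1}&=\Gamma_{[0,M]}(y_t+hu_t-px_t), & u_{t+1}&=\Gamma_{J/h}\big(u_t+h(1-y_{t+1}-px_{t+1})\big).
\end{aligned}\tag{1}
$$
The interval $J$ is independent of $h$ and has $0$ in its interior. In Scaling I its right end is 1, and $pM=Q/(T-P)<1$.

We always require $c<1/2$, that is, $M>2$. Write
$$L=M-1,\qquad E=\sqrt{L^2-1}=\frac{\sqrt{1-2c}}{c},\qquad w=x-y,\qquad d=v-u .$$

**Definition 2.** A *turn* of agent 1 is a maximal stretch of steps with $w>1$, and a turn of agent 2 is one with $w<-1$. The *turn sequence* of a run lists the owners of its turns in order.

Thus, in Scaling I, agent $i$ has a turn while $\theta^i-\theta^j>c$.

Below, the payoffs, $\gamma$ and $\alpha$ are fixed, and constants may depend on them. The limit $h\to0$ corresponds to $\beta\to0$.

### B. Slowly learned incentives

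For each $h$ in a sequence tending to 0, take a run and a base step $t_h$, with the drives at $t_h$ bounded uniformly in $h$. Place step $t$ at *time* $h(t-t_h)$ and interpolate linearly. We allow two settings. Either $x=y=0$ at $t_h$ and time ranges over $[0,\infty)$, or $ht_h\to\infty$ and time ranges over $\mathbb R$.

**Lemma 1.** *A subsequence converges locally uniformly to a Lipschitz* limit run, *which satisfies*
$$xy=0,\qquad \dot v=1-x-py,\qquad \dot u=1-y-px .$$
*Consider an open time interval on which $x>0$, or one on which $u<0$ and at whose left end $y=0$. On each compact subinterval, $y_t=0$ exactly for small $h$. On the whole interval the limit solves, almost everywhere,*
$$\dot v=1-x,\qquad \dot x=\begin{cases}0&\text{if } x=0,\ v<0\ \text{ or }\ x=M,\ v>0,\\ v&\text{otherwise.}\end{cases}\tag{2}$$
*The same holds with the agents exchanged.*

*Proof.* The drives change by at most $2Mh$ per step. On compact time intervals they are therefore bounded, and their projections are inactive.

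By (1), $\mu=\min(x,y)$ satisfies $\mu_{t+1}\le(1-p)\mu_t+O(h)$. In both settings this gives $\mu=O(h)$ on compact intervals. If $x_t\ge y_t$, then $|x_{t+1}-x_t|\le|hv_t-py_t|=O(h)$. Otherwise both $x_t$ and $x_{t+1}$ are $O(h)$. The same holds for $y$, so the Arzelà–Ascoli theorem gives the first claim.

On an interval of either stated kind, the limit of $y$ is zero. On compact subintervals we have $hu_t-px_t\le-\delta h$ for some $\delta>0$. Hence $y_t$ reaches 0 in time $o(1)$ and stays there. What remains of (1) is
$$x_{t+1}=\Gamma_{[0,M]}(x_t+hv_t),\qquad v_{t+1}=v_t+h(1-x_{t+1}).\tag{3}$$
Where $v\ne0$, summing (3) gives (2). Where $v=0$, the bound $|x_{t+1}-x_t|\le h|v_t|$ gives $\dot x=0$. □

Solutions of (2) are unique in forward time, because the distance between two of them cannot increase. They move on circles around $(1,0)$ and slide along the walls $x=0$ and $x=M$.

An *excursion* of agent 1 is a maximal time interval on which a limit run has $x>0$, and likewise for agent 2. If it has a starting time, the owner's drive at that time is some $z\ge0$, which we call its *strength*. The excursion follows the circle of radius $A=\sqrt{1+z^2}$. If $z>E$, it hits $x=M$, slides to $v=0$, and returns on the circle of radius $L$. It therefore ends with drive $-e(z)$, where $e(z)=\min(z,E)$. Its duration is
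$$
\tau(z)=\begin{cases}\pi+2\arctan\frac1z,& z\le E,\\[2pt]
\arcsin\frac1A+\arcsin\frac LA+\frac{\sqrt{z^2-E^2}}{L}+\frac\pi2+\arcsin\frac1L,& z\ge E,\end{cases}
$$
with $\tau(0)=2\pi$. Integrating $\dot v=1-x$ gives $\int x=\tau(z)+z+e(z)$. So the idle agent's drive changes by
$$g(z)=\int(1-px)=(1-p)\tau(z)-p\,(z+e(z)).\tag{4}$$

Such an excursion reaches height at least 2 and crosses height 1 exactly twice, with speed at least 1. By (3), it corresponds to exactly one turn when $h$ is small.

Lemma 1 also gives the following rule, and its mirror image.

**Handover rule.** *Suppose a limit run has $x=y=0$ and $u<\min(v,0)$ at some time. Then the next excursion belongs to agent 1. It starts after a further time $\max(-v,0)$, while $u$ is still negative, and has strength $\max(v,0)$.*

The rule does not apply when an excursion of strength 0 ends and the other drive is positive. That case needs a finer estimate.

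**Lemma 2.** *Suppose agent 2 ends an excursion with $u<v\le0$, so that agent 1 next makes an excursion of strength 0. If $u=\bar u>0$ at the end $s_1$ of the latter, then agent 2 starts an excursion at time $s_1$.*

*Proof.* Let $t_0$ be the step at which $y$ returns to 0 after agent 2's excursion. Shortly before $t_0$, $y$ falls by at least $\delta h$ per step for some $\delta>0$, and $v_t\le o(1)$. Hence $hv_t-py_t<0$ there for $t\le t_0-2$. This gives $x_{t_0-1}=0$ and $x_{t_0}=o(h)$.

Put $G_t=hu_t-px_t$, and let $t_1$ be the first step after $t_0$ with $G_t>0$. Then $y_t=0$ for $t_0\le t\le t_1$. Step $t_1$ cannot occur before time $s_1-o(1)$, since at earlier times the limit has $u<0$ or $x>0$.

Unprojected steps of (3) preserve
$$I=(1-x)^2+v^2-h(1-x)v\ \ge\ (1-h^2/4)(1-x)^2 .$$
So $I\ge1-o(h)$ at $t_0$ and after any projection to $x=0$. No projection to $M$ occurs, as $x\le2+o(1)$. Thus $I\ge1-o(h)$ up to step $t_1$.

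Fix a small time window around $s_1$ in which $x_t,y_t\le1/4$ and $u_t\ge\bar u/2$. In it, each drive rises by between $h/2$ and $h$ per step. For $t<t_1$ in the window we have $x_t\ge h\bar u/(2p)$, and so
$$v_t^2+h|v_t|\ \ge\ 2x_t-x_t^2-o(h)\ \ge\ h\bar u/(2p).$$
Hence $|v_t|\ge3\kappa\sqrt h$ for a constant $\kappa>0$. As $v_t$ is negative at the start of the window, it stays below $-3\kappa\sqrt h$ before $t_1$. But the limit of $v$ is positive just after $s_1$. So $t_1$ occurs at time $s_1+o(1)$, with $v_{t_1}\le-2\kappa\sqrt h$ and $x_{t_1}=O(h)$.

For the next $\kappa/\sqrt h$ steps we have $v\le-\kappa\sqrt h$. As long as $x$ stays positive during these steps, (1) gives successively
$$G_{t_1+j}\ge p\kappa jh^{3/2},\qquad y_{t_1+j}\ge p\kappa\tbinom j2h^{3/2},\qquad x_{t_1+j}\le x_{t_1}-p^2\kappa\tbinom j3h^{3/2}.$$
So $x$ reaches 0 within $O(h^{-1/6})$ steps, while $v$ is still negative. From then on, $py$ grows by at least $ph\bar u/2$ per step and $hv$ by at most $h^2$. Therefore $x$ stays 0 for the rest of the window, and the limit has $\dot y=u>0$ after $s_1$. □

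### C. Arbitrary initial states

In this subsection we use Scaling I, so $pM<1$ and $p<1/2$. Put $n=x+y$ and $q=h(u+v)/p$.

**Lemma 3.** *Let $K=2M^2+2$. For small $h$, every run eventually satisfies*
$$u,v\ge-K,\qquad q\le2,\qquad \min(M,q)-O(h)\le n\le M,$$
*and its drives are eventually never projected.*

*Proof.* While $v\le-1$, the variable $x$ falls by at least $h$ per step until it is 0. This takes at most $\lceil M/h\rceil$ steps, after which $v$ rises by at least $h(1-pM)$ per step. So each stretch with $v\le-1$ is finite, and $v\ge-K$ in every such stretch that starts after step 0. The same holds for $u$. The lower projection of the drives is thus eventually inactive.

From then on, (1) gives
$$n_{t+1}\ge\min\{M,(1-p)n_t+pq_t\},\qquad q_{t+1}\le q_t+\tfrac{h^2}{p}\big(2-(1+p)n_{t+1}\big).\tag{5}$$
Over $\lceil1/h\rceil$ steps, $q$ changes by $O(h)$. Iterating the first inequality over that many steps yields $n\ge\min(M,q)-O(h)$.

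Fix $\bar q\in(\frac2{1+p},2)$. By the second inequality, $q$ falls by at least a constant times $h^2$ whenever $q\ge\bar q$. So eventually $q\le2$, and
$$hu,\ hv\ \le\ 2p+Kh\ <\ pM\ <\ 1.\tag{6}$$
The upper projection of the drives is then inactive too. Finally, $n_{t+1}\le\max\{M,(1-p)n_t+2p\}$, so eventually $n\le M$. □

From this point on, the second relation in (5) is an equality, and
$$d_{t+1}=d_t-h(1-p)w_{t+1}.\tag{7}$$
Since $d$ is bounded, so are the partial sums of $w$. In particular, no turn lasts forever.

**Lemma 4.** *For small $h$, a run with finitely many turns becomes symmetric after finitely many steps and converges to the fixed point*
$$\theta^1=\theta^2=\theta^*:=\frac{a(T-P)}{1+aQ},\qquad \eta^1_C=\eta^2_C=P-S+Q\theta^* .\tag{8}$$
*This fixed point is unstable.*

*Proof.* Eventually $|w|\le1$. A step that projects a policy to 0 then ends with $n\le1$. Hence $n_{t+1}\le\max\{1,(1-p)n_t+pq_t\}$, and as before $n\le\max(1,q)+O(h)$.

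Since $\frac2{1+p}>\frac43$, the variable $q$ rises by at least a constant times $h^2$ whenever $q\le\frac54$. So eventually $\frac65\le q\le2$, and therefore $1<n<3$. Together with $|w|\le1$ this gives $0<x,y<2<M$, so no projection acts any more.

The remaining affine recursion splits into one for $(w,d)$ and one for $(n,q)$. Their characteristic polynomials are
$$(\lambda-1)(\lambda-1-p)+h^2(1-p)\lambda\qquad\text{and}\qquad(\lambda-1)(\lambda-1+p)+h^2(1+p)\lambda .$$
For small $h$, the first has both roots in $(1,1+p)$ and the second has both in $(1-p,1)$. Boundedness forces $w=d=0$, and $n$ and $q$ converge to $\frac2{1+p}$. This limit is (8). The roots above 1 make it unstable. □

**Lemma 5.** *There is a constant $K'$ such that, for small $h$, every run with infinitely many turns has $u+v\le K'$ infinitely often.*

*Proof.* Take $K'$ large. Suppose that from some step on, $u+v>K'$ and the conclusions of Lemma 3 hold. Say that agent 1 is *at the top* if $x=M$. This forces $y=0$, because $n\le M$.

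*a) Step 1: The top is reached.* The partial sums of $w$ are bounded and $|w|>1$ infinitely often. So there is a late step with $w_t\le0<w_{t+1}$. Monotonicity of $\Gamma$ gives $(1+p)w_t+hd_t>0$, hence $d_t>0$. By (7), step $t+1$ satisfies
$$w>0,\qquad hd+pw/2\ge0.\tag{9}$$
Suppose that (9) holds, that $v\ge1$, and that the next step does not project $x$ to $M$. Then $w$ increases by
$$\Delta w\ \ge\ (hv-py)-\max(hu-px,-y)\ \ge\ \min(pw/2,\,h).$$
The quantity $hd+pw/2$ changes by $p\,\Delta w/2-h^2(1-p)(w+\Delta w)$. This is nonnegative for small $h$, so (9) persists.

During this phase, $w$ grows geometrically up to $2h/p$, and by at least $h$ per step afterwards. Thus $h\sum w\le M^2+1$ over the phase. By (7), $d\ge-M^2-1$, so $v\ge(K'-M^2-1)/2\ge1$ persists as well. The phase must therefore end with agent 1 at the top and $v\ge0$.

*b) Step 2: The drives shrink.* By (6), agent 1 stays at the top until $v\in[-hL,0)$. Let $U>K'$ be the value of $u$ at that step.

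Until the first step $t_1$ with $G=hu-px>0$, we have $y=0$, the drive $u$ increases, and $(x,v)$ follows (3). So $(x,v)$ stays within $o(1)$ of the lower half of the circle of radius $L$. Step $t_1$ comes no later than $x$ reaches 0, hence within time $\pi$. By (6), $x_{t_1}\le2+o(1)$, and so $v_{t_1}\le-E+o(1)$.

For the next $E/3$ time units, $v\le-E/2$ and $u\ge K'-ME$. While $x>0$, the quantity $G$ rises by at least $phE/2-2Mh^2\ge phE/4$ per step. Hence $M>y_{t_1+j}\ge\binom j2phE/4$ as long as $x>0$. So $x$ reaches 0 within $O(h^{-1/2})$ steps and stays there during this window. Then $y$ rises at speed $u$. For large $K'$, agent 2 reaches the top inside the window, with $v<0\le u\le U+\pi+E$.

At the top, $u$ falls by $hL$ per step and $v$ rises by $h(1-pM)$ per step. When $u$ becomes negative,
$$v\ \le\ \frac{1-pM}{L}\,(U+\pi+E)+1\ \le\ U-1,$$
provided $K'$ is large, since $L>1$. We are back at the start of Step 2, with the agents exchanged and $U$ reduced by at least 1. Repetition contradicts $U>K'$. □

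### D. Constructing irregular runs

Here either scaling may be used. A *rest state* has $x=y=0$ and $u,v<0$.

The idea is as follows. From a nearly symmetric rest state, both drives become positive, and the agents hold each other back until the asymmetry has grown. The initial asymmetry thus selects both the owner and the strength of the first excursion. We look for a strength that leads back to a symmetric rest state, so that the choice can be made again.

Suppose agent 1 starts an excursion with $v=z$ and $u=z-d$. Define
$$z_1=z,\qquad z_2=z-d+g(z_1),\qquad z_{k+1}=g(z_k)-e(z_{k-1})\quad(k\ge2).$$
Let $m\ge2$. If $z_1,\dots,z_m>0$, the handover rule produces $m$ alternating excursions with these strengths. Afterwards the last mover has drive $-e(z_m)$ and the other agent has drive $z_{m+1}$. The difference is
$$\Psi=z_{m+1}+e(z_m).$$
Let $B_1=12\cdots$ and $B_2=21\cdots$ be the two alternating words of length $m$.

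**Lemma 6.** *Suppose that, for $d=0$, there is an interval $[z^-,z^+]\subset(0,\infty)$ on which $z_1,\dots,z_m>0>z_{m+1}$, and at whose ends $\Psi$ has strictly opposite signs. Then, for small $h$, every finite or infinite concatenation of $B_1$ and $B_2$ is the turn sequence of a run. The run can be started at a rest state with both drives within distance 2 of the left end of $J/h$. The topological entropy of (1) is at least a positive constant times $h$.*

*Proof.* At a rest state, one step adds $(h,h)$ to the drives. Identify rest states that differ by an integer multiple of $(h,h)$, since one lies on the run of the other. The resulting classes are parametrized by $d$ and $v\bmod h$. Fix a small $\varepsilon\in(0,1)$, chosen below independently of $h$. A *crossing* is a continuous path of classes in the strip $|d|\le\varepsilon$ that joins $d=\varepsilon$ to $d=-\varepsilon$. To apply Lemma 1 we use representatives with $v\in(-3,-2)$.

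We claim that every crossing has, for each $i$, a compact subpath with two properties:

- Its runs perform the turns $B_i$ in bounded time and then come to rest.
- The classes of these new rest states form a crossing.

*a) Step 1: A continuous measure of strength.* In a limit run, $d$ is constant until the first excursion. Suppose that this excursion belongs to agent 1 and has strength $z$. It reaches $x=1$ after time $\arctan(1/z)$, with $v=\sqrt{1+z^2}$. Integrating the drives shows that at this moment $u+v=\Lambda(z)-d$, where
$$\Lambda(z)=(1-p)\big(z+\arctan\tfrac1z\big)+(1+p)\sqrt{1+z^2}.$$
The function $\Lambda$ is continuous and strictly increasing on $[0,\infty)$.

For fixed small $h$, stop the interpolated run when first $|w|=1$ or $u+v=\ell_{\max}:=\Lambda(z^+)+1$. Let $\ell$ be the value of $u+v$ at that time. In a limit run, $u+v$ grows at rate at least $1-p$ until then, so the stopping time is uniformly bounded. By Lemma 1 and (3), the level that stops the run is crossed strictly monotonically. Hence $\ell$ is a continuous function of the class. Where $\ell<\ell_{\max}$, the owner of the first turn is locally constant.

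*b) Step 2: Proof of the claim.* By symmetry take $i=1$, and traverse the crossing from its end $d=\varepsilon$. At that end, the handover rule gives the first excursion to agent 1, with strength 0. So $\ell=\Lambda(0)-\varepsilon+o(1)<\Lambda(z^-)$. Where the path meets $d=0$, the run is symmetric and $\ell=\ell_{\max}$.

Take the first point with $\ell=\Lambda(z^+)$ and the last earlier point with $\ell=\Lambda(z^-)$. Between them, the first turn belongs to agent 1. Every limit of runs from such subpaths has first strength $\Lambda^{-1}(\ell+d)$, with $\ell\in[\Lambda(z^-),\Lambda(z^+)]$ and $|d|\le\varepsilon$.

By continuity, we can choose $\varepsilon$ so small that $z_1,\dots,z_m>0>z_{m+1}$ for all these data. We can also ensure that $\Psi>2\varepsilon$ at one extreme value of $\ell$ and $\Psi<-2\varepsilon$ at the other.

By Lemma 1 and compactness, for small $h$ every run of the subpath performs $B_1$ in uniformly bounded time. It is then exactly at rest, from time $o(1)$ after the last excursion and for a duration bounded below. A step in the middle of this rest serves for all nearby points of the subpath, so the new class varies continuously. Its coordinate $d$ is $\pm\Psi+o(1)$, with the sign fixed by $m$, and thus passes across $[-\varepsilon,\varepsilon]$. Restricting the subpath once more proves the claim.

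*c) Step 3: Iteration.* Applying the claim repeatedly gives nested compact subpaths. For an infinite concatenation, take a point of their intersection. For a finite one, take a point whose last rest state has $d=0$. That run is symmetric afterwards and has no further turns. Each class in the strip has a representative as close to the left end of $J/h$ as stated.

Now consider the $2^N$ runs obtained in this way from the concatenations of $N$ blocks, started with $v\in(-3,-2)$. Each has exactly $mN$ turns, all within $CN/h$ steps for a constant $C$. Every turn contains a step with $|w|>7/4$, and consecutive turns are separated by a step with $|w|<1/4$.

If the values of $w$ in two of these runs differed by less than $1/2$ throughout these steps, the turns of one would inject into the turns of the other, preserving order and owner. The two words would then be equal. So the $2^N$ runs are pairwise separated, and the entropy is at least $(h\log2)/C$. □

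### E. The thresholds

By (4), on $[0,E]$ the function $z+g(z)$ equals
$$f(z)=(1-p)\big(\pi+2\arctan\tfrac1z\big)+(1-2p)z .$$
In Scaling I, put $\omega=\sqrt{1-2p}$. The function $f$ is strictly convex on $[0,\infty)$. Its minimum is attained at $z^*=1/\omega>1$ and equals
$$E^*(p)=(1-p)(\pi+2\arctan\omega)+\omega .$$
Define $c^*\in(0,1/2)$ by
$$\frac{\sqrt{1-2c^*}}{c^*}=E^*\!\Big(\frac{Q}{T-P}\,c^*\Big).\tag{10}$$

This equation has a unique solution, and $E>E^*$ exactly when $c<c^*$. To see this, recall that $p=cQ/(T-P)<c$. For $c\ge1/4$ we have $E<4\omega<(\pi+1)\omega<E^*$, using $1-p\ge\omega$. For $c\le1/4$ we have $dE/dc\le-16$, while
$$dE^*/dp=-(\pi+2\arctan\omega+2/\omega)\in(-8,0).$$
So $E-E^*$ decreases strictly from $+\infty$ on this range.

At $c=0.147$ we have $E>5.715>1+\frac{3\pi}2=E^*(0)$. At $c=0.179$ we have $E<4.48<E^*(0.179)$. Hence $0.147<c^*<0.179$ for every game with $Q>0$.

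**Theorem 7.** *Consider an IPD with paid incentives in which $T+S>R+P$ and $c=\frac{\alpha}{1-\gamma}(T-P)<\frac12$. There is $\beta_0>0$, depending on the payoffs, $\gamma$ and $\alpha$, such that the following hold for all $0<\beta<\beta_0$, with turns defined in Scaling I.*

1. *Every run either becomes symmetric after finitely many steps and converges to the unstable fixed point (8), or has infinitely many turns and does not converge.*
2. *If $c<c^*$, every finite or infinite concatenation of $121$ and $212$ is the turn sequence of a run that starts from mutual defection with all incentives $O(\sqrt\beta)$. The topological entropy is $\Omega(\sqrt\beta)$.*
3. *If $c>c^*$, the turns of every non-convergent run eventually alternate.*

*Proof.* The partial sums of $w$ are bounded, so a convergent run has $w\to0$ and finitely many turns. Statement 1 now follows from Lemma 4.

*a) Case 1: $c<c^*$.* We verify the hypothesis of Lemma 6 with $m=3$. Here $E>E^*$ and $z^*<\sqrt2<E$. By (4), $g\ge(1-pM)\tau>0$, so $f(z^*)<E<f(E)$. Hence there is $\zeta\in(z^*,E)$ with $f(\zeta)=E$ and $f'(\zeta)>0$.

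For $d=0$ and $z\ge E$ we have
$$z_2=z+g(z)>E,\qquad z_3=g(z_2)-E .$$
When $0<z_3\le E$, it follows that $z_4=g(z_3)-E$ and $\Psi=f(z_3)-E$. As $z_3$ passes through $\zeta$, the value $\Psi$ changes sign, while $z_4$ is close to $-\zeta<0$.

It remains to show that $z_3$ passes through $\zeta$. Since $\tau(z)\to\infty$, we have $z_3\to\infty$ as $z\to\infty$. Since $g$ decreases on $[0,E]$,
$$g(E)\le g(z^*)=E^*-z^*<E-1<L.$$
For $z>E$,
$$\tau'(z)=\frac{z\sqrt{z^2-E^2}/L-1}{1+z^2}<\frac1L ,$$
and so $g'(z)<1/L$. At $z=E$ we obtain $z_3\le g(E)+g(E)/L-E<0$.

Therefore, for small $\delta>0$, the function $z_3$ maps some compact interval in $(E,\infty)$ onto $[\zeta-\delta,\zeta+\delta]$, with ends going to ends. Lemma 6 applies. The left end of $J/h$ corresponds to $\eta_C=0$, which gives statement 2.

*b) Case 2: $c>c^*$.* Now $E<E^*$ and $g>0$, so
$$g(z)+e(z)>E\qquad\text{for all }z\ge0.\tag{11}$$
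Enlarge $K'$ so that $2\pi+z/L-z\le-1$ for all $z\ge K'$. We first describe any limit run on $\mathbb R$ that satisfies $u,v\ge-K$.

Outside its own excursions, an agent's drive grows at rate at least $1-pM$. Since drives are bounded below, each agent has excursions arbitrarily far in the past. In particular, every excursion has a starting time.

Excursions of positive strength also occur arbitrarily far in the past. Otherwise, on a left half-line, $u+v$ would grow at rate 2 between excursions and by $2\pi(1-p)$ across each of them. It would then be unbounded below.

Every excursion leaves its owner with drive at least $-E$. So whenever an excursion starts, the idle agent's drive is at least $-E$. When that excursion ends, the idle agent's drive exceeds the owner's by at least $g(z)+e(z)-E$, which is positive by (11).

After an excursion of positive strength, the handover rule therefore gives the next excursion to the other agent. If that one has strength 0, Lemma 2 gives the following excursion back to the first agent, with positive strength. By induction, the excursions continue forever and alternate on the whole line.

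Moreover, $u+v<K'$ at arbitrarily large times. Otherwise all late excursions would follow one another without pause, with strengths $z\ge K'$. Each would change $u+v$ by
$$g(z)-z-e(z)\le\tau(z)-z\le2\pi+z/L-z\le-1,$$
which is impossible.

Now suppose that statement 3 fails along a sequence $h\to0$. For each such $h$, some run has infinitely many turns that are followed by a turn of the same agent. Let $t_h'$ be the start of one of them, and let $t_h\le t'_h$ be the last step up to $t'_h$ with $u+v\le K'$. By Lemma 5, we can choose $t'_h$ so late that the bounds of Lemma 3 hold from $h^{-2}$ steps before $t_h$ onward.

Take a limit run with base steps $t_h$. It has $u+v<K'$ at some positive time, so $h(t'_h-t_h)$ is bounded by the choice of $t_h$. The turn at $t_h'$ and its successor therefore correspond to consecutive excursions of the limit run. These have different owners, a contradiction. □

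The same construction works next to the cooperation threshold.

**Theorem 8.** *Consider an IPD with paid incentives in which $T+S>R+P$. Put $c=1-\frac{\alpha}{1-\gamma}(R-S)$ and $p=\frac{\alpha}{1-\gamma}Q$, and suppose that*
$$0<c<\tfrac12,\qquad p\sqrt{1-2c}\ \ge\ \pi(1-p)\,c .\tag{12}$$
*For all sufficiently small $\beta>0$, every finite or infinite concatenation of $12$ and $21$ is the turn sequence, in Scaling II, of a run that starts from mutual cooperation with $\eta^i_C=T-S-O(\sqrt\beta)$. The topological entropy is $\Omega(\sqrt\beta)$. Condition (12) holds for all $\alpha$ in an open interval with right end $\frac{1-\gamma}{R-S}$.*

*Proof.* We have $g(0)>0$, and (12) gives $g(E)<2\pi(1-p)-2pE\le0$. So $g$ has a zero $z_0\in(0,E)$, which is a fixed point of $f$.

Take $m=2$, $d=0$ and $z$ near $z_0$. Then
$$z_2=f(z),\qquad z_3=g(f(z))-z,\qquad\Psi=f(f(z))-z .$$
At $z_0$ these values are $z_0$, $-z_0$ and $0$. Also,
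$$f'(z_0)=1-2p-\frac{2(1-p)}{1+z_0^2}\in(-1,1),$$
so $\Psi'(z_0)=f'(z_0)^2-1<0$. Lemma 6 applies on a small interval around $z_0$. In Scaling II, the left end of $J/h$ corresponds to $\eta_C=T-S$.

Finally, as $\alpha$ increases to $\frac{1-\gamma}{R-S}$, we have $c\to0$ and $p\to Q/(R-S)>0$. So (12) holds for $\alpha$ close enough to this value. □

A continuous self-map of a compact metric space with positive topological entropy is Li–Yorke chaotic [17]. So in Theorem 7(2) and Theorem 8 there is an uncountable set of runs such that the distance between any two has limit inferior zero and positive limit superior.

## IV. Numerical Example

The values in this section come from evaluating (10) and (12), not from simulation. For $(T,R,P,S)=(5,3,1,0)$ we obtain $c^*\approx0.153$, which corresponds to $a^*\approx0.0382$. For each fixed $a=\alpha/(1-\gamma)$ and sufficiently small $\beta$:

| Policy rate | Behavior |
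|---|---|
| $0<a<a^*$ | all concatenations of $121$ and $212$ occur |
| $a^*<a<1/8$ | every run converges or eventually alternates |
| $0.3\le a<1/3$ | all concatenations of $12$ and $21$ occur |
| $a\ge1/3$ | symmetric runs reach full cooperation [1] |

Fig. 3 of [1] uses the payoffs $(0,-1,-2,-2.5)$, an affine image of this game, with $\alpha=0.007$ and $\gamma=0.9$. In Scaling I this gives $c=0.14$, $E\approx6.06$ and $E^*\approx5.48$, so it lies on the chaotic side of the threshold. For small enough $\beta$, all symmetric runs converge to $\theta^*\approx0.135$, while initial asymmetries of order $\sqrt\beta$ suffice to produce any sequence of blocks. We do not claim that the value of $\beta$ in that figure is below $\beta_0$.

## V. Summary and Further Work

For $T+S>R+P$ and slowly learned incentives, the theorem of [1] cannot be extended below its threshold to a statement that all runs approach a fixed point or a cycle. Chaos occurs immediately below the threshold, and again at all sufficiently small policy rates. In the range of Theorem 7, convergence to partial cooperation requires exact symmetry, and (10) separates irregular turn-taking from eventual alternation.

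**Further Work.** The chaos proved here is topological, and the runs we construct may form a null set. The threshold $c^*$ concerns the order of the turns, so we have not shown that the entropy vanishes above it. Our compactness arguments give no explicit value of $\beta_0$. The policy rates between the ranges of Theorems 7 and 8, and games with $T+S\le R+P$, are not covered.
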